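# Fast Exact and Constant-Factor Approximate Inversion of the Multiplicative Matrix Compound Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of a real $n\times m$ matrix from its $k$th multiplicative compound, $k\ge2$, which has $N=\binom nk\binom mk$ entries. If the matrix has rank $r\ge k$, it is shown that a preimage can be found in expected time $\mathcal O(N/\binom rk+knm)$, and that this is optimal for $k\le\max\{n,m\}-3$. Whether an arbitrary matrix $M$ is a compound is decided in time $\mathcal O(N+knm)$. Further, for every $M$ we compute, in time polynomial in $N,n,m$, a compound whose Frobenius distance to $M$ is within an absolute constant factor of the infimum, up to a prescribed additive tolerance. All running times refer to exact real arithmetic, with singular value decompositions allowed in the last result.

## 1 Introduction

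The $k$th multiplicative compound $C_k(A)$ of $A\in\mathbb R^{n\times m}$ collects the minors of $A$ of order $k$. In systems and control theory, compounds are used to extend notions such as positivity and contraction. Motivated by the search for $k$-positive realizations, Dey, Ofir and Grussler [4] studied how to compute $A$ from $M=C_k(A)$.

Let $p=\max\{n,m\}$ and $r=\operatorname{rank}(A)$. For $k<r$, their main theorem [4, Theorem 1] recovers $A$, up to the sign that is lost for even $k$, in time
$$\mathcal O\Big(\tbinom pk^3pk+\tbinom rk2^r\Big),$$
with an additional term if $k>\lceil r/2\rceil$. Their algorithm needs $M$ to be exactly a compound, whereas the intended application requires projections onto the set of compounds. This leaves three questions, the last two of which are posed in [4, Section 5]: (i) What is the complexity of inversion? (ii) How can one decide whether $M$ is a compound? (iii) How can one find a nearest compound if it is not?

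Several related results are known. Over algebraically closed fields of characteristic zero, Bruns and Conca [1] determined the fibres of $C_k$, the closure of its image, and the singular locus of that closure. For $k=2$, Greenhill [6] gave a recognition algorithm, and Lubkov and Nekrasov [8] gave equations for the exterior square of the general linear group. For $m=k$, question (iii) asks for a nearest Slater determinant [11], which [9] treats to additive accuracy in time exponential in $k$. For tensors, truncated higher-order SVDs [3, 10] approximate within a factor of the square root of the order. We are not aware of an earlier approximation guarantee for general compounds.

In this paper, we answer (i) up to a constant factor for $2\le k\le p-3$, and we answer (ii) with an algorithm that takes linear time in the same range. For (iii), we give a polynomial-time algorithm that is optimal up to an absolute constant factor and an arbitrarily small additive tolerance. The factor does not depend on $n$, $m$, $k$, or on any rank, spectral gap or condition number.

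## 2 Preliminaries

This section fixes the notation and collects some standard facts.

### 2.1 Notations

Throughout, $2\le k\le\min\{n,m\}$, $p=\max\{n,m\}$, $N=\binom nk\binom mk$ and $[k]=(1,\dots,k)$. The entries of $M=C_k(A)$ are $M(I,J)=\det(A_{I,J})$ for increasing $k$-tuples $I,J$. For any $M$ of this size, we extend the notation to unsorted tuples by antisymmetry. As in [4], $M$ is *compound-decomposable* if $M=C_k(A)$ for a real $A$, which is then an *inverse-compound* of $M$. We use
$$C_k(AB)=C_k(A)C_k(B),\qquad C_k(tA)=t^kC_k(A),\qquad \operatorname{rank}C_k(A)=\tbinom{\operatorname{rank}A}{k}.$$

The Euclidean and Frobenius norms are denoted by $\|\cdot\|$, and the spectral norm by $\|\cdot\|_2$. We write $(V_1;V_2)$ for $V_1$ stacked on $V_2$. **All constants in $\mathcal O(\cdot)$ are absolute.**

Time counts real arithmetic operations, roots, comparisons and reads of entries of $M$. As in [4], an SVD is treated as exact and charged at its usual polynomial cost.

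Let $\lambda_1,\dots,\lambda_p$ be the squared singular values of $B\in\mathbb R^{n\times m}$, padded with zeros, and let $\lambda_I=\prod_{i\in I}\lambda_i$. We set
$$s_l:=\|C_l(B)\|^2=\sum_{|I|=l}\lambda_I,\qquad \Psi_l(B):=C_l(B)/\|C_l(B)\|.$$
The same sum with $\lambda_i$, or $\lambda_i$ and $\lambda_j$, omitted is written $s_l^{(i)}$ or $s_l^{(ij)}$. All these sequences satisfy Newton's inequality $s_{l-1}s_{l+1}\le s_l^2$.

**Lemma 1.**

1. Let $\|Z-uw^\top\|\le\delta$ with $\|u\|=1$, and let $\hat u$ be a leading left singular vector of $Z$. Then $\|w\|\,\|\hat u-u\|\le3\delta$ for one choice of the sign of $\hat u$.
2. From a square matrix $Z$ and $\epsilon>0$, one can compute $Z^+,Z^-$ with $\det Z^+>0>\det Z^-$ such that $\|Z^\pm-Z_0\|\le3\|Z-Z_0\|+\epsilon$ whenever $\pm\det Z_0>0$.

*Proof.* 1. By the Eckart–Young theorem, $\|w\|\,\|(I-\hat u\hat u^\top)u\|\le\|(I-\hat u\hat u^\top)Z\|+\delta\le2\delta$. If $\langle u,\hat u\rangle\ge0$, then $\|\hat u-u\|\le\sqrt2\,\|(I-\hat u\hat u^\top)u\|$.

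2. Let $Z$ be $l\times l$. Add $\epsilon/l$ to all singular values in an SVD of $Z$ to get one matrix. Then negate the smallest of them to get the other. If the determinant of the first has the sign of $\det Z_0$, the claim is clear. Otherwise the segment from $Z$ to $Z_0$ contains a singular matrix, so $\sigma_{\min}(Z)\le\|Z-Z_0\|$. The second matrix is within $2\sigma_{\min}(Z)+\epsilon$ of $Z$. ∎

### 2.2 Exterior Algebra and Compound

The matrix $C_l(B)$ maps $x_1\wedge\dots\wedge x_l$ to $Bx_1\wedge\dots\wedge Bx_l$. Such wedge products are called *decomposable*. Let $\omega(x)$ be the matrix of $z\mapsto x\wedge z$, in the degree given by the context. Then
$$C_l(B)\,\omega(x)=\omega(Bx)\,C_{l-1}(B),\qquad \omega(y)^\top C_l(B)=C_{l-1}(B)\,\omega(B^\top y)^\top,\tag{1}$$
$$\omega(x)^\top\omega(y)+\omega(y)\omega(x)^\top=\langle x,y\rangle I.\tag{2}$$
In particular, $\|\omega(x)\|_2\le\|x\|$. By the product rule, the derivative of $C_l$ at $B$ in the direction $yx^\top$ is
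$$\mathrm dC_l[yx^\top]=\omega(y)\,C_{l-1}(B)\,\omega(x)^\top.\tag{3}$$

## 3 Main Results

**Theorem 1.** Let $2\le k\le\min\{n,m\}$ and $M\in\mathbb R^{\binom nk\times\binom mk}$. Then the following hold.

1. Suppose $M=C_k(A)$ with $r=\operatorname{rank}(A)\ge k$. A randomized algorithm, which never errs and does not know $r$, finds an inverse-compound of $M$ in expected time
$$\mathcal O\Big(N\big/\tbinom rk+knm\Big).$$
If $r>k$, the output is $\zeta A$ with $\zeta^k=1$. If $r=\min\{n,m\}$, the bound reads $\mathcal O(\binom pk+knm)$ and is achieved deterministically.
2. Let $N>1$ and $k\le r\le\min\{n,m\}$. Suppose an algorithm finds an inverse-compound of $C_k(A)$ with probability at least $2/3$ for every $A$ of rank $r$. Then, for some such $A$, it reads at least $N/(144\binom rk)$ entries in expectation. In particular, item 1 is optimal for $k\le p-3$.
3. For arbitrary $M$, a deterministic algorithm decides in time $\mathcal O(N+knm)$ whether $M$ is compound-decomposable, and if so returns an inverse-compound.
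4. There are an absolute constant $\kappa$ and a deterministic algorithm which, for arbitrary $M$ and $\eta\in(0,1)$, returns $A\in\mathbb R^{n\times m}$ with
$$\|M-C_k(A)\|\le\kappa\inf_{B\in\mathbb R^{n\times m}}\|M-C_k(B)\|+\eta\|M\|$$
in time $(Nnm)^{\mathcal O(1)}\log(2/\eta)$.

**Remark 1.** For $k=r$, the bound $\mathcal O(\binom pkp^2)$ is stated in [4, Theorem 1]. By item 2, with $n=m$ and fixed $k\ge3$, that bound cannot include the search for a non-zero entry of $M$. Once such an entry is given, our algorithm needs only $\mathcal O(knm)$ time, for every $r\ge k$.

**Remark 2.** The tolerance $\eta$ cannot be removed. As $t\to0$, $C_2(\operatorname{diag}(1/t,t,t))$ tends to $\operatorname{diag}(1,1,0)$, whose rank is not of the form $\binom r2$.

Items 1 and 3 rest on a formula for $A$ in terms of the entries of $M$ next to a non-zero one (Section 3.1). Item 4 will be reduced to the following situation.

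**Assumption 1.** $\|M\|=1$, and $\|M-C_k(B)\|\le\epsilon$ for a known $\epsilon>0$ and an unknown $B$ with $\|C_k(B)\|=1$.

The method then depends on $\rho:=\|C_{k-1}(B)\|\,\|C_{k+1}(B)\|$, where $\rho=0$ if $k=\min\{n,m\}$.

1. **Small $\rho$:** After an orthogonal change of coordinates, one entry of $M$ dominates, and the formula of Section 3.1 can be made stable (Section 3.2).
2. **Large $\rho$:** We estimate $\Psi_{k-1}(B)$ from $M\otimes M$. By (1), the graph of a multiple of $B$ is then an approximate kernel of a known linear map. Filtering removes the dependence of the error on the dimensions (Sections 3.3 and 3.4).

These components are combined in Section 4.

### 3.1 Recovering a Matrix from a Pivot

Suppose $d:=M([k],[k])\ne0$. For $i\le k<a$, let $[k]_{i\to a}$ be $[k]$ with $a$ in place of $i$. The *pivot data* of $M$ consist of $d$ and
$$X_{ai}=\frac{M([k]_{i\to a},[k])}d,\qquad Y_{jb}=\frac{M([k],[k]_{j\to b})}d,\qquad T_{ji,ab}=\frac{M([k]_{i\to a},[k]_{j\to b})}d-X_{ai}Y_{jb},\tag{4}$$
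where $i,j\le k$ and $a,b>k$. We view $T$ as a $k^2\times(n-k)(m-k)$ matrix.

Conversely, take any $X,Y$ of these sizes, $Q\in\mathbb R^{k\times k}$ and $S\in\mathbb R^{(n-k)\times(m-k)}$. Let $\tilde X=(I_k;X)$, $\tilde Y=[I_k\ \ Y]$ and $\tilde S=\operatorname{diag}(0_{k\times k},S)$. Define the matrices $\Gamma=\Gamma(X,Y,Q,S)$ and $\Xi$ by
$$\Gamma(I,J)=\det\begin{pmatrix}Q&-\tilde Y_{:,J}\\ \tilde X_{I,:}&\tilde S_{I,J}\end{pmatrix},\qquad \Xi=\begin{pmatrix}Q&-Y\\X&S\end{pmatrix}.$$
Every $A$ with an invertible leading $k\times k$ block can be written uniquely as
$$A=\tilde XQ^{-1}\tilde Y+\tilde S.\tag{5}$$
Here $S$ is the Schur complement, so $\operatorname{rank}S=\operatorname{rank}A-k$. The identities below are classical Schur complement calculus; compare also the local analysis in [1, Section 6].

**Lemma 2.**

1. If $A$ is given by (5) and $d=1/\det Q$, then $C_k(A)=d\,\Gamma(X,Y,Q,S)$. Its pivot data are $d$, $X$, $Y$ and $T_{ji,ab}=Q_{ji}S_{ab}$.
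2. $\Gamma(X,Y,tQ,S/t)=\Gamma(X,Y,Q,S)$ for all $t\neq0$.
3. Up to sign, the entries of $\Gamma$ are distinct minors of $\Xi$, of order at most $n+m-2k$. On the ball $\|\Xi\|\le c$, the map $\Xi\mapsto\Gamma$ is Lipschitz with constant $e^{(c+1)^2/2}$.

*Proof.* 1. Taking the Schur complement of $Q$ gives $\Gamma(I,J)=\det Q\det A_{I,J}$. Now let $I=[k]_{i\to a}$ and $J=[k]_{j\to b}$. Then $\det\tilde X_{I,:}=X_{ai}$ and $\det\tilde Y_{:,J}=Y_{jb}$, which gives the claim for $X$ and $Y$. Further,
$$A_{I,J}=\tilde X_{I,:}Q^{-1}\tilde Y_{:,J}+S_{ab}e_ie_j^\top.$$
The $(i,j)$ cofactor of this matrix equals that of $Q^{-1}$, which is $dQ_{ji}$. Hence $\det A_{I,J}=d(X_{ai}Y_{jb}+Q_{ji}S_{ab})$.

2. Multiply the first $k$ rows of each determinant by $t$ and the last $k$ columns by $1/t$.

3. Expand $\Gamma(I,J)$ along the unit rows indexed by $I\cap[k]$ and the signed unit columns indexed by $J\cap[k]$. What remains is the minor of $\Xi$ with rows $([k]\setminus J)\cup(I\setminus[k])$ and columns $([k]\setminus I)\cup(J\setminus[k])$. These two sets determine $(I,J)$. Thus, also for complex $\Xi$,
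$$\|\Gamma\|^2\le\det(I+\Xi^*\Xi)\le e^{\|\Xi\|^2}.$$
Cauchy's estimate on a disc of radius one now bounds every directional derivative. ∎

**Algorithm 1** (pivot inversion).

1. Search $M$ for a non-zero entry, and return $0$ if there is none. Permute the coordinates so that this entry is at $([k],[k])$. Compute $d,X,Y$.
2. Search the $k(n-k)(m-k)$ numbers $T_{1i,ab}$ for a non-zero one, say $T_{1i_0,a_0b_0}$. If there is none, set $Q=\operatorname{diag}(1/d,1,\dots,1)$ and $S=0$, and go to step 4.
3. Set $Q_0=(T_{ji,a_0b_0})_{j,i}$ and $S_0=(T_{1i_0,ab}/T_{1i_0,a_0b_0})_{a,b}$. Find a real $c\ne0$ with $c^k=d\det Q_0$, and reject if there is none. Set $Q=Q_0/c$ and $S=cS_0$.
4. Return the matrix (5), with the permutations undone.

**Proposition 1.** If $M=C_k(A)$, then Algorithm 1 returns an inverse-compound of $M$. If $\operatorname{rank}A>k$, the output is $\zeta A$ with $\zeta^k=1$. Apart from the two searches, the algorithm takes time $\mathcal O(knm)$.

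*Proof.* Let $M\ne0$, and let $Q,S$ now denote the true factors of $A$ in (5). The first row of $Q$ is non-zero, so step 2 finds nothing exactly if $S=0$. In that case $C_k(A)=d\,C_k(\tilde X)C_k(\tilde Y)$ depends on $Q$ only through $d$.

Otherwise, Lemma 2 gives $Q_0=S_{a_0b_0}Q$, $S_0=S/S_{a_0b_0}$ and $d\det Q_0=S_{a_0b_0}^k$. So $c=\zeta S_{a_0b_0}$ with $\zeta^k=1$, and the output is $\zeta A$. The cost is dominated by a $k\times k$ inversion and the products in (5). ∎

**Example 1.** For the matrix $M$ of [4, Example 3], where $k=2$, we get $d=-6$. With $i_0=1$ and $a_0=b_0=3$,
$$X=\begin{pmatrix}7/2&-13/6\\-3&4/3\end{pmatrix},\quad Y=\begin{pmatrix}-8/3&-8/3\\-2&-4\end{pmatrix},\quad Q_0=\frac{71}{18}\begin{pmatrix}3&-1\\3&-3\end{pmatrix},\quad S_0=\frac1{71}\begin{pmatrix}71&71\\-49&-49\end{pmatrix}.$$
Hence $c=\pm71/3$, and (5) gives the two inverse-compounds.

The output can be checked quickly by the next lemma, which is proved in Appendix A.

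**Lemma 3.** Given $X,Y,Q,S$ with $Q$ invertible, the $k$th compound of (5) can be computed in time $\mathcal O(N+knm)$.

### 3.2 Approximating Compounds of Nearly Rank One

We first round a vector to a decomposable one. The procedure is an antisymmetric form of sequential truncation [10], and we need an error bound that is independent of $k$.

**Lemma 4.** Let $\xi_k\in\mathbb R^{\binom nk}$ be a unit vector with $\langle z,\xi_k\rangle^2\ge1-\delta$ for some decomposable unit vector $z$, where $\delta<1/2$. For $l=k,\dots,1$, let the unit vector $v_l$ maximize $\|\omega(v)^\top\xi_l\|$, and set $\xi_{l-1}=\omega(v_l)^\top\xi_l$. Then $v_1,\dots,v_k$ are orthonormal and
$$\langle v_k\wedge\dots\wedge v_1,\xi_k\rangle^2\ge1-\frac{\delta}{1-\delta}.$$

*Proof.* Let $g(\xi)=\|\xi\|^2-\max_z\langle z,\xi\rangle^2$, with the maximum over decomposable unit vectors. Consider one step, and write $\xi=\xi_l$, $v=v_l$ and $\xi'=\xi_{l-1}$. Assume inductively that $a:=\|\xi\|^2>0$ and $g:=g(\xi)\le\delta a$. Write $\xi=v\wedge\xi'+\xi''$, so that $b:=\|\xi''\|^2=a-\|\xi'\|^2$.

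A maximizing $z$ factors as $u\wedge w$, where $u$ is a unit vector and $w$ is a decomposable unit vector whose factors are orthogonal to $v$. Since $\|\xi'\|\ge\|\omega(u)^\top\xi\|\ge|\langle z,\xi\rangle|$, we have $b\le g<a/2$.

Write $u=c_1v+c_2v'$ with a unit vector $v'\perp v$, and let $\chi=\omega(v')^\top\xi''$. Then $\|\chi\|^2\le b$. The difference $\omega(v')^\top\xi-\chi$ lies in the range of $\omega(v)$, which is orthogonal to both $w$ and $\xi'$. Maximality of $v$ gives $\omega(v')^\top\xi\perp\xi'$. Therefore
$$\chi\perp\xi',\qquad\langle z,\xi\rangle=c_1\langle w,\xi'\rangle+c_2\langle w,\chi\rangle.$$
Put $h=1-\langle w,\xi'\rangle^2/(a-b)$. The Cauchy–Schwarz and Bessel inequalities give $a-g\le(a-b)(1-h)+bh$, that is,
$$g\ge(a-b)h+b(1-h).$$
It follows that $h\le(g-b)/(a-2b)\le g/a\le\delta$. Hence $g(\xi')\le(a-b)h\le\delta\|\xi'\|^2$, which continues the induction, and $g(\xi)-g(\xi')\ge(1-\delta)b$.

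Summing over the steps gives $1-\xi_0^2\le\delta/(1-\delta)$, where $\xi_0=\langle v_k\wedge\dots\wedge v_1,\xi_k\rangle$. Finally, $\omega(v_j)^\top\xi_l=0$ for $j>l$, so the maximizer $v_l$ is orthogonal to $v_j$. ∎

Note that each $v_l$ is obtained from one SVD.

**Proposition 2.** There are an absolute constant $\rho_0\in(0,1)$ and a polynomial-time procedure that returns two matrices, with the following property. Under Assumption 1 with $\rho,\epsilon\le\rho_0$, one of them satisfies $\|C_k(A)-C_k(B)\|=\mathcal O(\epsilon)$.

*Proof.* Consider a monomial in the $\lambda_i$ with $k-j$ squared and $2j$ linear variables, where $j\ge1$. Its coefficient is $\binom{2j}j$ in $s_k^2$, and $\binom{2j}{j-1}\ge\frac12\binom{2j}j$ in $s_{k-1}s_{k+1}$. Let $\theta=\max_{|I|=k}\lambda_I$. Since $s_k=1$,
$$2\rho^2\ge1-\sum_{|I|=k}\lambda_I^2\ge1-\theta.$$
The singular value $\sqrt\theta$ of $C_k(B)$ has decomposable singular vectors $z,z'$, and $\|C_k(B)-zz'^\top\|^2=2-2\sqrt\theta\le4\rho^2$.

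By Lemma 1, the leading singular vectors of $M$ are within $\mathcal O(\rho_0)$ of $\pm z$ and $\pm z'$. Apply Lemma 4 to them, and complete the two frames to orthogonal matrices $O_1,O_2$. Replace $M$ by $C_k(O_1)^\top MC_k(O_2)$ and $B$ by $O_1^\top BO_2$. This preserves norms and is undone at the end. For small $\rho_0$, after negating the first column of $O_1$ if necessary, the $([k],[k])$ entries of $M$ and $C_k(B)$ both lie in $[1/2,1]$.

By (4), the pivot data $\hat d,\hat X,\hat Y,\hat T$ of $M$ and $d,X,Y,T$ of $C_k(B)$ then have norm $\mathcal O(1)$ and differ by $\mathcal O(\epsilon)$. By Lemma 2, after a positive rescaling of $Q$ and $S$,
$$C_k(B)=d\,\Gamma(X,Y,Q,S),\qquad T=\operatorname{vec}(Q)\operatorname{vec}(S)^\top,\qquad\|Q\|=1,\qquad\det Q>0.$$

Let $\operatorname{vec}(\hat Q)$ be a leading left singular vector of $\hat T$, or any unit vector if $\hat T$ is empty. Let $\operatorname{vec}(\hat S)=\hat T^\top\operatorname{vec}(\hat Q)$. The two outputs correspond to the two signs of $\hat Q$. For one of them, Lemma 1 gives $\|S\|\,\|\hat Q-Q\|=\mathcal O(\epsilon)$, and then
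$$\|\hat S-S\|\le\|\hat T-T\|+\|S\|\,\|\hat Q-Q\|=\mathcal O(\epsilon).$$

Let $Q'=\hat Q^+$ as in Lemma 1, and let $t=\|S\|+\epsilon$. Then $\|tQ'-tQ\|=\mathcal O(\epsilon)$ and $\|S/t\|\le1$. All arguments in
$$\Gamma(X,Y,Q,S)=\Gamma(X,Y,tQ,S/t)\approx\Gamma(X,Y,tQ',S/t)=\Gamma(X,Y,Q',S)\approx\Gamma(\hat X,\hat Y,Q',\hat S)$$
have norm $\mathcal O(1)$, so by Lemma 2 both approximations have error $\mathcal O(\epsilon)$.

Finally, let $c=(\hat d\det Q')^{1/k}>0$. The matrix (5) built from $\hat X,\hat Y,Q'/c,c\hat S$ has compound $\hat d\,\Gamma(\hat X,\hat Y,Q',\hat S)$, which is within $\mathcal O(\epsilon)$ of $C_k(B)$. ∎

### 3.3 Bounding the Sensitivity of Compounds

The compound is not uniformly Lipschitz in $B$. We show that, for a suitably scaled $B$, its direction is uniformly Lipschitz in the *graph* $\{(x;Bx):x\in\mathbb R^m\}$. Set
$$G_B=I+B^\top B,\qquad R_B=(I+BB^\top)^{-1/2}[B\ \ {-I}],\qquad\|H\|_B=\|(I+BB^\top)^{-1/2}HG_B^{-1/2}\|.$$
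The matrix $R_B$ has orthonormal rows, and its kernel is the graph of $B$.

For $s_k>0$, let $\mathbb P_l$, $l\le k$, give the probability $\lambda_I/s_l$ to each $l$-subset $I$. Let $\pi_i$ and $\pi_i'$ be the probabilities of $i\in I$ under $\mathbb P_k$ and $\mathbb P_{k-1}$. Then $\sum_i(\pi_i-\pi_i')=1$, and Newton's inequality gives
$$\pi_i-\pi_i'=\pi_i(1-\pi_i')-\pi_i'(1-\pi_i)=\lambda_i\,\frac{(s_{k-1}^{(i)})^2-s_{k-2}^{(i)}s_k^{(i)}}{s_ks_{k-1}}\ge0.\tag{6}$$

**Lemma 5.** Let $s_k>0$ and $1/4\le s_k/s_{k-1}\le4$. Then the derivatives at $B$ satisfy
$$\|\mathrm d\Psi_l[H]\|\le8\|H\|_B\quad(l=k-1,k),\qquad|\mathrm d\log(s_k/s_{k-1})[H]|\le5\|H\|_B.$$

*Proof.* By padding with zeros and orthogonal invariance, we may take $B=\operatorname{diag}(\sigma_1,\dots,\sigma_p)$. We prove (7) and (8) below for positive $\sigma_i$; they extend to all $B$ with $s_k>0$ by continuity. Write $H_{ij}=\sqrt{(1+\lambda_i)(1+\lambda_j)}\,Z_{ij}$, so that $\|Z\|=\|H\|_B$.

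The $(I,I)$ entry of $\mathrm dC_l[H]$ is $\sqrt{\lambda_I}\sum_{i\in I}H_{ii}/\sigma_i$. For distinct $i,j\notin K$, its $(K\cup\{i\},K\cup\{j\})$ entry is $\pm\sqrt{\lambda_K}H_{ij}$. All other entries vanish. Removing the component along $C_l(B)$ gives
$$\|\mathrm d\Psi_l[H]\|^2=\sum_{i\ne j}H_{ij}^2\frac{s_{l-1}^{(ij)}}{s_l}+\operatorname{Var}_{\mathbb P_l}\Big(\sum_{i\in I}\frac{H_{ii}}{\sigma_i}\Big).$$
For $i\ne j$, the indicators of $i\in I$ and $j\in I$ have covariance
$$\lambda_i\lambda_j\big(s_{l-2}^{(ij)}s_l^{(ij)}-(s_{l-1}^{(ij)})^2\big)/s_l^2\le0.$$
Their covariance matrix has zero row sums because $|I|$ is fixed. It is therefore a weighted graph Laplacian, and is at most twice its diagonal in the semidefinite order. So the variance is at most $2\sum_iH_{ii}^2s_{l-1}^{(i)}s_l^{(i)}/s_l^2$.

Now use $(1+\lambda_i)s_j^{(i)}\le s_j+s_{j+1}$ and $(1+\lambda_i)(1+\lambda_j)s_{l-1}^{(ij)}\le s_{l-1}+s_l+s_{l+1}$. This yields
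$$\|\mathrm d\Psi_l[H]\|^2\le2\Big(1+\frac{s_{l-1}}{s_l}\Big)\Big(1+\frac{s_{l+1}}{s_l}\Big)\|Z\|^2.\tag{7}$$

Next, $\mathrm d\log(s_k/s_{k-1})[H]=2\sum_i(\pi_i-\pi_i')H_{ii}/\sigma_i$. By Cauchy–Schwarz, its square is at most
$$4\|Z\|^2\sum_i(\pi_i-\pi_i')^2(1+\lambda_i)^2/\lambda_i.$$
By (6), one factor $\pi_i-\pi_i'$ is at most $\lambda_i(s_{k-1}^{(i)})^2/(s_ks_{k-1})$. The other factors sum to one, so
$$|\mathrm d\log(s_k/s_{k-1})[H]|^2\le4\,\frac{(s_{k-1}+s_k)^2}{s_ks_{k-1}}\,\|Z\|^2.\tag{8}$$

By the hypothesis and Newton's inequality, both ratios in (7) are at most $4$ for $l=k-1,k$. The right-hand sides of (7) and (8) are thus at most $50\|Z\|^2$ and $25\|Z\|^2$. ∎

**Lemma 6.** Let $s_k>0$ and $1/2\le s_k/s_{k-1}\le2$. Let $U=(U_1;U_2)$, with $U_1\in\mathbb R^{m\times m}$, be an orthonormal basis of the graph of $B$. If $V=(V_1;V_2)$ satisfies $\|V-U\|\le\delta\le1/20$ and $\det V_1\det U_1>0$, then $C_k(V_2V_1^{-1})\neq0$ and
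$$\|\Psi_k(V_2V_1^{-1})-\Psi_k(B)\|\le16\delta.$$

*Proof.* Let $V(t)=U+t(V-U)$ for $t\in[0,1]$. Its singular values are at least $1/2$. The matrix $B(t)=V_2(t)V_1(t)^{-1}$ is defined for all but finitely many $t$. Since $V_1(t)^\top G_{B(t)}V_1(t)=V(t)^\top V(t)$,
$$\|\dot B(t)\|_{B(t)}=\big\|R_{B(t)}(V-U)\big(G_{B(t)}^{1/2}V_1(t)\big)^{-1}\big\|\le2\delta.$$
The entries of the matrices $F_l(t)=\det(V_1(t))\,C_l(B(t))$, $l\ge0$, are the maximal minors of $V(t)$, up to sign. They are polynomials in $t$ and never all vanish.

Let $t^*\le1$ be the supremum of all $t$ such that $F_k\ne0$ and $\|F_k\|^2/\|F_{k-1}\|^2\in[1/4,4]$ on $[0,t]$. Newton's inequality and continuity give $\|F_l\|^2\le4^{|l-k|}\|F_k\|^2$ on $[0,t^*]$ for all $l$, so $F_k(t^*)\ne0$. By Lemma 5, the logarithm of the ratio changes by at most $10\delta<\log2$ on $[0,t^*]$. The ratio is thus still in $(1/4,4)$ at $t^*$, which forces $t^*=1$.

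The smooth curve $F_k/\|F_k\|$ equals $\pm\Psi_k(B(t))$ wherever $B(t)$ is defined. By Lemma 5 its speed is at most $16\delta$. The signs at $t=0$ and $t=1$ agree, which proves the claim. ∎

### 3.4 Recovering the Graph from Adjacent Compounds

#### 3.4.1 Estimating the Adjacent Compound

A product of a $(k-1)$-minor and a $(k+1)$-minor is a quadratic expression in the $k$-minors (cf. [1, Section 3]). We need a version of this fact that does not amplify errors. It follows from the commutation relation of skew Howe duality [7].

**Lemma 7.** Under Assumption 1 with $\rho>0$, one can compute in polynomial time a matrix $W$ such that $W$ or $-W$ is within $6\epsilon/\rho$ of $\Psi_{k-1}(B)$.

*Proof.* Let $D=\sum_{i=1}^n\omega(e_i)^\top\otimes\omega(e_i)$. By (2), on tensors of bidegree $(a,b)$,
$$DD^\top-D^\top D=I\otimes\sum_i\omega(e_i)\omega(e_i)^\top-\sum_i\omega(e_i)\omega(e_i)^\top\otimes I=(b-a)I.$$
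Let $D_n$ be the restriction of $D$ that maps bidegree $(k,k)$ to $(k-1,k+1)$. Then $D_nD_n^\top\succeq2I$, so $\Omega_n=(D_nD_n^\top)^{-1/2}D_n$ is defined and has orthonormal rows. Define $D_m$ and $\Omega_m$ in the same way.

Let $\mathcal A=C_k(B)\otimes C_k(B)$ and $\mathcal B=C_{k-1}(B)\otimes C_{k+1}(B)$. By (1), $D_n\mathcal A=\mathcal BD_m$ and $D_n^\top\mathcal B=\mathcal AD_m^\top$. Hence $D_nD_n^\top\mathcal B=\mathcal BD_mD_m^\top$, and
$$\Omega_n\mathcal A\,\Omega_m^\top=(D_nD_n^\top)^{-1/2}\,\mathcal B\,(D_mD_m^\top)^{1/2}=\mathcal B.$$
Thus $\Omega_n(M\otimes M)\Omega_m^\top$ is within $2\epsilon$ of $\mathcal B$. After rearranging the entries, $\mathcal B$ is the rank-one matrix $\rho\operatorname{vec}(\Psi_{k-1}(B))\operatorname{vec}(\Psi_{k+1}(B))^\top$, and Lemma 1 applies. ∎

#### 3.4.2 Computing an Approximate Kernel

Let $B_0$ be the positive multiple of $B$ for which $s_k=s_{k-1}$. Write $\Psi_l=\Psi_l(B_0)=\Psi_l(B)$ and $\Phi_0=(\Psi_k,\Psi_{k-1})$. To any pair $\psi=(\psi_k,\psi_{k-1})$ of matrices of these sizes, associate the linear map
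$$L_\psi(x;y)=\psi_k\,\omega(x)-\omega(y)\,\psi_{k-1},\qquad x\in\mathbb R^m,\ y\in\mathbb R^n.$$
We regard $L_\psi$ as a matrix with $m+n$ columns. It is linear in $\psi$, and $\|L_\psi\|_2\le\|\psi\|$.

Let the columns of $V(\psi)$ be orthonormal eigenvectors for the $m$ smallest eigenvalues of $L_\psi^\top L_\psi$. Set
$$\tau(\psi)=\|L_\psi V(\psi)\|=\min_{V^\top V=I_m}\|L_\psi V\|.$$

**Lemma 8.** If $\|\psi-\Phi_0\|\le\delta\le1/10$, then there are $t>0$ with $t^2\in[1/2,2]$ and an orthonormal basis $U$ of the graph of $tB_0$ such that
$$\|V(\psi)-U\|\le60\,\delta\,(1+\tau(\psi)).$$

*Proof.* Write $\psi=\Phi+E$ with $\Phi=(\alpha\Psi_k,\beta\Psi_{k-1})$ and $E_l\perp\Psi_l$ for $l=k-1,k$. Then $|\alpha-1|,|\beta-1|,\|E\|\le\delta$. Put $t=\alpha/\beta$. For the rest of this proof let $B=tB_0$, so that $s_k/s_{k-1}=t^2\in[1/2,2]$. By (1),
$$L_\Phi(x;y)=\beta\,\omega(Bx-y)\Psi_{k-1}.$$

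*Spectral gap.* In a basis of left singular vectors of $B$, we have $\|\omega(z)C_{k-1}(B)\|^2=\sum_iz_i^2s_{k-1}^{(i)}$. Since $R_B$ has orthonormal rows, $L_\Phi^\top L_\Phi$ vanishes on the graph of $B$ and has the remaining eigenvalues
$$\beta^2(1+\lambda_i)\frac{s_{k-1}^{(i)}}{s_{k-1}}=\beta^2(1-\pi_i')+\alpha^2\pi_i\ge0.8,\qquad i\le n.\tag{9}$$
The last inequality uses (6).

*First-order term.* Let $U_0=(I;B)G_B^{-1/2}$, which is an orthonormal basis of the graph. We claim that
$$\|L_\Phi^\top L_EU_0\|\le20\delta.\tag{10}$$
Take $Z\in\mathbb R^{(m+n)\times m}$ with $\|Z\|=1$. Let $z_j$ and $x_j$ be the columns of $[B\ \ {-I}]Z$ and $G_B^{-1/2}$, respectively, and let $H=\sum_jz_jx_j^\top$. Then
$$\langle L_\Phi Z,L_EU_0\rangle=\beta\sum_j\big\langle\omega(z_j)\Psi_{k-1},\,E_k\omega(x_j)-\omega(Bx_j)E_{k-1}\big\rangle.$$
By (1)–(3),
$$\omega(Bx)^\top\omega(z)C_{k-1}(B)=\langle Bx,z\rangle\,C_{k-1}(B)-\mathrm dC_{k-1}[zx^\top B^\top B].$$
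Use this for the terms with $E_{k-1}$, and (3) for the terms with $E_k$. Since $E_l\perp\Psi_l$, we obtain
$$\langle L_\Phi Z,L_EU_0\rangle=\alpha\,\langle\mathrm d\Psi_k[H],E_k\rangle+\beta\,\langle\mathrm d\Psi_{k-1}[HB^\top B],E_{k-1}\rangle.$$
Here $\|H\|_B=\|R_BZG_B^{-1}\|\le1$ and $\|HB^\top B\|_B=\|R_BZ(I-G_B^{-1})\|\le1$. By Lemma 5, the right-hand side is at most $8(\alpha+\beta)\delta\le20\delta$, which proves (10).

*Conclusion.* Let $V=V(\psi)$, $\tau=\tau(\psi)$ and $\Delta=\|(I-U_0U_0^\top)V\|$. As $L_\Phi$ has an $m$-dimensional kernel, the $m$ smallest eigenvalues of $L_\psi^\top L_\psi$ are at most $\delta^2$. In the identity
$$L_\Phi^\top L_\Phi V=L_\psi^\top L_\psi V-L_E^\top L_\psi V-L_\Phi^\top L_EV,$$
the first two terms on the right therefore have norm at most $\delta\tau$ each. Splitting $V=U_0U_0^\top V+(I-U_0U_0^\top)V$ and using (10), the third has norm at most $20\delta+2\delta\Delta$. By (9), the left-hand side has norm at least $0.8\Delta$. Hence $\Delta\le34\delta(1+\tau)$.

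Let $\theta_i$ be the principal angles between the ranges of $V$ and $U_0$. A suitable orthonormal basis $U$ of the graph satisfies
$$\|V-U\|^2=\sum_i(2-2\cos\theta_i)\le2\sum_i\sin^2\theta_i=2\Delta^2.\qquad∎$$

#### 3.4.3 Filtering the Error

The residual $\tau$ in Lemma 8 may still depend on the dimensions. We reduce it by using the current estimate of the graph to discard part of the data. This is in the spirit of filtering in robust statistics [5].

**Lemma 9.** Let $0<\delta\le10^{-6}$. Given $\delta$ and pairs $\phi,\psi$ with $\|\phi-\Phi_0\|\le\delta$ and $\|\psi-\Phi_0\|\le3\delta$, one can compute in polynomial time a pair $\psi^+$ with
$$\|\psi^+-\Phi_0\|\le3\delta,\qquad\tau(\psi^+)\le7+\tau(\psi)/2.$$

*Proof.* Write $V(\psi)=(V_1;V_2)$. For each $u\in\{\frac12+\frac j{2m}:0\le j\le3m\}$, let $V^u=(uV_1;V_2)$. Consider the positive semidefinite quadratic form $q(\chi)=\|L_\chi V^u\|^2$ on pairs $\chi$. Let $\mu_1\le\mu_2\le\cdots$ be its eigenvalues, and let $\Pi_j$ be the projection onto the first $j$ vectors of a corresponding orthonormal eigenbasis.

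Take the least $j$ with $\|\phi-\Pi_j\phi\|\le2\delta$, and set $\psi^u=\Pi_j\phi$. Then $j\ge1$ and $\|\psi^u-\Phi_0\|\le3\delta$. Let $\psi^+$ be the pair $\psi^u$ with the smallest value of $\tau$.

By minimality of $j$, we have $\|(I-\Pi_{j-1})\Phi_0\|>\delta$, so $\mu_j\delta^2\le q(\Phi_0)$. Hence
$$\sqrt{q(\psi^u)}\le\sqrt{q(\Pi_j\Phi_0)}+\sqrt{\mu_j}\,\|\phi-\Phi_0\|\le2\sqrt{q(\Phi_0)}.$$
The singular values of $V^u$ are at least $1/2$, and therefore
$$\tau(\psi^u)\le2\sqrt{q(\psi^u)}\le4\|L_{\Phi_0}V^u\|.$$

Take $t$ and $U$ from Lemma 8, so that $\|V(\psi)-U\|\le\gamma:=180\delta(1+\tau(\psi))$. The columns of $(tU_1;U_2)$ lie in the graph of $B_0$, on which $L_{\Phi_0}$ vanishes. For a grid point with $|u-t|\le1/m$, this matrix is within $2\gamma+1$ of $V^u$. Since $\|L_{\Phi_0}\|_2\le\sqrt2$,
$$\tau(\psi^+)\le4\sqrt2\,(2\gamma+1)\le7+\tau(\psi)/2.\qquad∎$$

**Proposition 3.** Let $\epsilon_0=10^{-7}\rho_0$. There is a polynomial-time procedure that returns at most four matrices, with the following property. Under Assumption 1 with $\rho\ge\rho_0$ and $\epsilon\le\epsilon_0$, one of them satisfies $\|C_k(A)-C_k(B)\|=\mathcal O(\epsilon)$.

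*Proof.* Put $\delta=7\epsilon/\rho_0\le10^{-6}$. By Lemma 7, one of the pairs $\phi=(M,\pm W)$ is within $\delta$ of $\Phi_0$. We run the following for both pairs and analyze this one.

Start with $\psi=\phi$, for which $\tau(\psi)\le\delta\sqrt m\le m$. Apply Lemma 9 $\lceil\log_2m\rceil$ times, keeping $\phi$ fixed. The final $\psi$ satisfies $\|\psi-\Phi_0\|\le3\delta$ and $\tau(\psi)\le15$. By Lemma 8, $V(\psi)=(V_1;V_2)$ is within $2880\delta$ of an orthonormal basis $U$ of the graph of $tB_0$, where $t^2\in[1/2,2]$.

Form $V_1^\pm$ as in Lemma 1. For the sign of $\det U_1$, the matrix $(V_1^\pm;V_2)$ is within $12000\delta\le1/20$ of $U$. By Lemma 6, $A=V_2(V_1^\pm)^{-1}$ satisfies $\|\Psi_k(A)-C_k(B)\|=\mathcal O(\epsilon)$. We return the matrices for both signs, each scaled by a positive number so that $\|C_k(A)\|=1$. ∎

## 4 Proof of Theorem 1

**Item 1.** Run both searches of Algorithm 1 in uniformly random order. A list of length $\ell$ with $z$ non-zero members is searched in at most $(\ell+1)/(z+1)$ expected steps. The matrix $M$ has rank $\binom rk$, and hence at least that many non-zero entries. The second list has at least $\operatorname{rank}S=r-k$ non-zero members. Since $\binom nk/\binom rk\ge(n-k+1)/(r-k+1)$ and $\binom mk\ge k(m-k)$,
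$$\frac{k(n-k)(m-k)}{r-k+1}\le N\Big/\binom rk.$$
Both searches thus take $\mathcal O(N/\binom rk)$ expected steps, and Proposition 1 gives the claim.

Now let $r=\min\{n,m\}$. By transposition we may assume $r=m$. Then $M$ and $S$ have full column rank, so it suffices to search the first column of $M$, and to fix $b=k+1$ in step 2.

**Item 2.** Let $A$ be obtained from the $n\times m$ matrix $\operatorname{diag}(I_r,0)$ by uniformly random row and column permutations. Then $C_k(A)$ has exactly $z=\binom rk$ non-zero entries, and each position is non-zero with probability $z/N$. As $N\ge z^2$ and $N>1$, we have $z<N$. So $C_k(A)$ is uniformly distributed on an orbit with at least two elements.

Fix the random choices of the algorithm, and let $q=\lfloor N/(12z)\rfloor$. Consider the first (at most) $q$ positions that it reads when all answers are zero. With probability at least $11/12$, $C_k(A)$ vanishes at all of them. In that event, the algorithm either reads more than $q$ entries or returns a fixed matrix. A fixed matrix is correct with probability at most $1/2$. Averaging over the random choices gives
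$$\tfrac23\le\tfrac1{12}+\tfrac12+\mathbb P(\text{more than }q\text{ entries are read}).$$
The expected number of reads is therefore at least $(q+1)/12\ge N/(144z)$.

For $2\le k\le p-3$, we have $kp^2=\mathcal O(\binom pk)$. This is clear for $k=2$, and otherwise $\binom pk\ge\binom p3$. Since $\binom pk\le N/z$, the bound of item 1 is $\mathcal O(N/z)$ in this range.

**Item 3.** Run Algorithm 1 with exhaustive searches. Unless it rejects, compute the compound of its output by Lemma 3, and accept exactly if this equals $M$. Correctness and the time bound follow from Proposition 1.

**Item 4.** The case $M=0$ is trivial, so by scaling let $\|M\|=1$. By Propositions 2 and 3, there is an absolute constant $\kappa_0\ge1/\epsilon_0$ with the following property. Under Assumption 1 with $\epsilon\le\epsilon_0$, one of the matrices returned by the two procedures satisfies $\|M-C_k(A)\|\le\kappa_0\epsilon$. For $\epsilon>\epsilon_0$, the matrix $A=0$ satisfies the same bound.

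Put $\eta'=\eta/(4\kappa_0)$. Run both procedures for every $\epsilon=2^j\eta'\le\epsilon_0$, $j\ge0$, and discard any branch in which a step is undefined. Among all outputs and $A=0$, return the one that minimizes $\|M-C_k(A)\|$. There are $\mathcal O(\log(2/\eta))$ runs. Each consists of polynomially many operations on matrices of size $(Nnm)^{\mathcal O(1)}$.

Let $\nu$ be the infimum in the theorem. Choose $B$ with $C_k(B)\ne0$ and $\|M-C_k(B)\|\le\nu+\eta'$. Scaling $B$ so that $\|C_k(B)\|=1$ at most doubles this distance. Hence Assumption 1 holds for some $\epsilon=2^j\eta'$ between $2(\nu+\eta')$ and $4(\nu+\eta')$. The returned matrix therefore satisfies $\|M-C_k(A)\|\le4\kappa_0\nu+\eta$, which proves the claim with $\kappa=4\kappa_0$. ∎

## 5 Conclusion

For $2\le k\le p-3$, inverting the compound of a matrix of rank $r\ge k$ has randomized complexity $\Theta(N/\binom rk)$, and compound-decomposability can be decided in linear time. For all $k\ge2$, a nearest compound can be approximated in polynomial time within an absolute constant factor, up to an additive tolerance.

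Several questions remain. We have not determined the exact complexity for $k\ge p-2$. The constant $\kappa$ given by our proof is large, and the approximation algorithm is much slower than Algorithm 1. It would be useful to know whether a factor close to one, or a nearly linear running time, can be achieved. Finally, compounds are special cases of the powers of $2$-forms known as antisymmetrized geminal powers [2], to which the method may extend.

## References

[1] W. Bruns and A. Conca. The variety of exterior powers of linear maps. *J. Algebra* 322 (2009). arXiv:0705.3399.

[2] A. J. Coleman. Structure of fermion density matrices. II. Antisymmetrized geminal powers. *J. Math. Phys.* 6 (1965).

[3] L. De Lathauwer, B. De Moor and J. Vandewalle. A multilinear singular value decomposition. *SIAM J. Matrix Anal. Appl.* 21 (2000).

[4] D. Dey, R. Ofir and C. Grussler. Inversion of the multiplicative matrix compound operator. arXiv:2605.27682 (2026).

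[5] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra and A. Stewart. Robust estimators in high dimensions without the computational intractability. *Proc. FOCS* (2016).

[6] C. Greenhill. An algorithm for recognising the exterior square of a matrix. *Linear Multilinear Algebra* 46 (1999).

[7] R. Howe. Perspectives on invariant theory: Schur duality, multiplicity-free actions and beyond. *Israel Math. Conf. Proc.* 8 (1995).

[8] R. Lubkov and I. Nekrasov. Explicit equations for exterior square of the general linear group. arXiv:1803.05721 (2018).

[9] N. Paul, H. Zhao and D. D. Dai. Learning the closest Slater determinant. arXiv:2607.20623 (2026).

[10] N. Vannieuwenhoven, R. Vandebril and K. Meerbergen. A new truncation strategy for the higher-order singular value decomposition. *SIAM J. Sci. Comput.* 34 (2012).

[11] J. M. Zhang and N. J. Mauser. Optimal Slater-determinant approximation of fermionic wave functions. arXiv:1510.05634 (2015).

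## Appendix A: Proof of Lemma 3

If $k\ge p-2$, then by Lemma 2 every entry of the compound is $\pm1/\det Q$ times a minor of $\Xi$ of order at most $4$. The claim follows in this case.

Now let $k\le p-3$, and by transposition assume $p=m$. Form $A$ in time $\mathcal O(knm)$. It suffices to compute the maximal minors of each $A_{I,:}$ in time $\mathcal O(\binom mk)$. Reducing $A_{I,:}$ to reduced row echelon form costs $\mathcal O(k^2m)=\mathcal O(\binom mk)$ and multiplies all these minors by a known scalar. If the rank is less than $k$, they all vanish.

Let $f(a,b)$ be the cost of listing a given multiple of the maximal minors of an $a\times(a+b)$ reduced row echelon matrix of rank $a$. Only its $b$ non-pivot columns are stored. If $\min\{a,b\}=1$, the minors can be read off, so $f(a,b)\le a+b$ in a suitable unit of cost. For $a,b\ge2$, split the minors into two groups.

1. The minors that use the first column vanish if this column is zero. Otherwise the column is $e_1$, and they form an instance of size $(a-1,b)$.
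2. The remaining minors vanish if deleting the first column leaves a zero row. Otherwise at most one pivot step, of cost $\mathcal O(ab)$, restores the echelon form, and they form an instance of size $(a,b-1)$.

Thus $f(a,b)$ is at most $ab$ plus the costs of the two groups. We claim that
$$f(a,b)\le7\binom{a+b}a-6ab.$$
This bound also covers listing a vanishing group of size $(a,b)$, because $\binom{a+b}a\ge ab$. It holds for $\min\{a,b\}=1$, and $f(2,2)\le10\le18$. For all other $a,b\ge2$, we have $1/a+1/b\le5/6$, and induction gives
$$f(a,b)\le7\binom{a+b}a-6(2ab-a-b)+ab\le7\binom{a+b}a-6ab.$$
Taking $a=k$ and $b=m-k$ completes the proof. ∎
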